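## ON LOCAL AND GLOBAL SUBGRADIENTS ON NON-CONVEX SETS

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification*: 52A01, 52A41. *Key words and phrases*: globalization property, subgradients.

Let $A$ be a subset of a real Banach space $X$ and let $f:A\to R$. An *affine function* is a function $\phi+c$ with $\phi\in X^*$ and $c\in R$. Following Rolewicz [7], we call $f$ *locally convex* if every point has a neighbourhood in $A$ on which $f$ is a supremum of affine functions. A functional $\phi\in X^*$ is a *local subgradient* of $f$ at $x_0$ if

$$f(x)-f(x_0)\ge \phi(x)-\phi(x_0)\tag{1}$$

for all $x\in A$ near $x_0$. It is a *global subgradient* if (1) holds for all $x\in A$.

We call $f$ *admissible* if it is locally convex and has a local subgradient at every point. In particular, $f$ is admissible whenever it is locally a pointwise *maximum* of affine functions. The set $A$ has

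- the *linear globalization property* if every admissible function has a global subgradient at every point;
- the *bounded linear globalization property* if this holds for the admissible functions that have an affine minorant (for bounded $A$, those bounded below);
- the *strong linear globalization property* if every local subgradient of an admissible function is itself global. This is the sense in which the proofs of [7] use the term.

The paper [7], which continues [6], has two principal statements. Its Proposition 1 says that the closed sets with the strong property are exactly the convex ones. We give a short, complete proof of this. The idea of flattening a convex trough on one side of a hole in $A$ is Rolewicz's. The simplification is that a single formula, checked by inspection, replaces his three-case definition by means of a tube and a ball. We also include the convex half of the equivalence, which is not proved in [7].

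Proposition 2 of [7] says that the boundary of every bounded open convex set has the bounded property. **That statement cannot be proved at full strength, because it is false**, already in $R^3$ (Example 3). We prove its conclusion under either of two additional hypotheses: a uniform lower bound on the constant terms of the affine functions (Proposition 4), or strong exposedness of the point (Proposition 5). For unit spheres of reflexive strictly convex spaces we determine exactly when it holds (Proposition 6).

**PROPOSITION 1** ([7, Proposition 1]). *For a closed set $A\subset X$, the strong linear globalization property is equivalent to convexity.*

**Proof.** Let $A$ be convex, let $\phi$ be a local subgradient of a locally convex $f$ at $x_0$, and let $x\in A$. Put

$$u_k=(f-\phi)\big(x_0+\tfrac kn(x-x_0)\big),\qquad k=0,\dots,n.$$

For large $n$ we have $u_1\ge u_0$. Since $[x_0,x]$ is compact, for large $n$ any three consecutive division points also lie in one neighbourhood on which $f$ is a supremum of affine functions. Hence $0\le u_1-u_0\le u_2-u_1\le\cdots$, so $u_n\ge u_0$. This is (1).

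Now let $A$ be non-convex. After a translation, $0\notin A$ while $v,-sv\in A$ for some vector $v$ and some $s>0$. Choose $0<r<\operatorname{dist}(0,A)$ and $\ell\in X^*$ with $\ell(v)=1$. Put

$$g(x)=\|x-\ell(x)v\|-r,\qquad f(x)=\max\{g(x),\,\min\{\ell(x),0\}\}.\tag{2}$$

Where $\ell>0$ we have $f=\max\{g,0\}$, and where $\ell<0$ we have $f=\max\{g,\ell\}$. At a point $x\in A$ with $\ell(x)=0$ we have $g(x)=\|x\|-r>0$, so $f=g$ nearby. As $\|y\|=\max_{\|\xi\|\le1}\xi(y)$, the function $f$ is locally a maximum of affine functions on $A$, hence admissible.

Finally, $f=0$ near $v$, while $f(-sv)=\max\{-r,-s\}<0$. Thus $0$ is a local subgradient at $v$ which is not global. ■

The first half is the classical passage from local to global convexity along an interval (see e.g. [8, Section 2]). It uses only that $[x_0,x]\subset A$.

The function (2) also gives the two non-globalization criteria of [7].

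**COROLLARY 2** ([7, Propositions 5 and 10]). *Let $A$ be closed and $p_0\notin A$. Let $p_0+t_1v$ and $x_0=p_0+t_2v$ belong to $A$, where $t_1<0<t_2$. Suppose that either*

(a) *$p_0+t_3v\in A$ for some $t_3>t_2$, or*

(b) *$(x_n-x_0)/\|x_n-x_0\|\to v/\|v\|$ for some sequence $x_n\to x_0$ in $A\setminus\{x_0\}$.*

*Then the bounded linear globalization property fails for $A$.*

**Proof.** We may assume that $p_0=0$ and $t_2=1$. The function (2) is admissible and $f\ge-r$. If $\phi$ is a global subgradient at $v$, then $0>f(t_1v)\ge(t_1-1)\phi(v)$, so $\phi(v)>0$. But $f$ vanishes at $t_3v$ and near $v$, so in either case (1) gives $\phi(v)\le0$, a contradiction. ■

We turn to boundaries of convex sets. Cylinders have served before as counterexamples, for the continuity of convex extensions [2, Section 5]. Here a cylinder obstructs the existence of subgradients.

**EXAMPLE 3.** Let $A$ be the boundary of $\{(x,y,z)\in R^3:x^2+y^2<1,\ |z|<1\}$ and let

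$$f(x,y,z)=|y|(1+z^2)+3yz.$$

Then $f$ is bounded, Lipschitz and admissible on $A$, but it has no global subgradient at $(1,0,0)$.

**Proof.** The first two properties are clear. We show next that $f$ has a global subgradient at each $w_0=(x_0,y_0,z_0)\in A$ with $y_0\ne0$. By the symmetry $(y,z)\mapsto(-y,-z)$ we may take $y_0>0$. Put $k(z)=1+3z+z^2$, $u=y-y_0$ and $s=z-z_0$. Then

$$f\ge yk(z)=\big[yk(z_0)+y_0(3+2z_0)s\big]+Q,\qquad Q=y_0s^2+(3+z+z_0)us.$$

The bracket is affine and equals $f(w_0)$ at $w_0$. So it suffices to find an affine minorant of $Q$ on $A$ that vanishes at $w_0$. On $A$ we have $Q\ge y_0s^2-5|us|$.

If $|z_0|=1$, then $|u|\le2$ gives

$$Q\ge-10|s|=-10(1-z_0z).$$

Otherwise $x_0^2+y_0^2=1$, so $u^2\le(x-x_0)^2+u^2\le2(1-x_0x-y_0y)$. Completing the square gives

$$Q\ge-\frac{25}{4y_0}u^2\ge-\frac{25}{2y_0}(1-x_0x-y_0y).$$

In both cases the last expression is the required minorant.

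Now fix $c\in[-1,1]$ and let $U_c$ be the part of $A$ where $|z-c|<1/3$. On $U_c$,

$$f-3cy=|y|(1+z^2)+3y(z-c)\ge0,$$

with equality when $y=0$. Together with the first step, this shows that $f$ is a maximum of affine functions on $U_c$. The sets $U_c$ are open in $A$ and cover it, so $f$ is admissible.

Finally, suppose that $h$ is affine, $h\le f$ on $A$ and $h(1,0,0)=f(1,0,0)=0$. Then $h(x,0,0)=\alpha(x-1)$ for some $\alpha$. For $0<\theta<\pi$, the function $f$ equals $-\sin\theta$ at both of the points $(\cos\theta,-\sin\theta,1)$ and $(\cos\theta,\sin\theta,-1)$ of $A$. Evaluating $h$ at their midpoint, we get

$$\alpha(\cos\theta-1)\le-\sin\theta.$$

Dividing by $\theta$ and letting $\theta\to0$ gives $0\le-1$, a contradiction. ■

Thus Proposition 2 and Corollary 3 of [7] fail. So does Proposition 8 of [7], applied to the whole boundary.

The proof in [7] asserts that a non-negative $f$ has at each $x_0$ a local subgradient $\phi$ with $\phi(x_0)\le f(x_0)$. This need not hold. For $f=2x^2$ on the unit circle, every local subgradient at $(1,0)$ satisfies $\phi(1,0)\ge4>f(1,0)$.

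The homogeneous extension used in [7], and attributed there to [6], does work once the constant terms are controlled.

**PROPOSITION 4** (compare [7, Proposition 2]). *Let $A$ be the boundary of a bounded open convex set $B\ni0$, and let $f:A\to R$. Suppose there is $M$ such that every point of $A$ has a neighbourhood on which*

$$f=\sup_i(\phi_i+c_i),\qquad \phi_i\in X^*,\quad c_i\ge-M.\tag{3}$$

*Then $f$ has a global subgradient wherever it has a local one.*

**Proof.** Let $\phi$ be a local subgradient at $x_0$. After adding a large constant to $f$, we may assume that all $c_i\ge0$, that $t=f(x_0)-\phi(x_0)\ge0$, and that $f\ge0$ at the two points of $A$ on the line $Rx_0$.

Let $p$ be the Minkowski functional of $B$, and put $F(x)=p(x)f(x/p(x))$ for $x\ne0$. Locally $F=\sup_i(\phi_i+c_ip)$. Since $p$ is a maximum of continuous linear functionals, $F$ is locally convex on $X\setminus\{0\}$.

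Choose $\psi\in X^*$ with $\psi\le p$ and $\psi(x_0)=1$, and put $\chi=\phi+t\psi$. Near $x_0$ we have $F\ge\phi+tp\ge\chi$, with equality at $x_0$. By the first half of the proof of Proposition 1, $f(x)=F(x)\ge\chi(x)$ for every $x\in A$ with $0\notin[x_0,x]$.

The remaining point of $A$ is $x=-\lambda x_0$ with $\lambda>0$, and there $\chi(x)=-\lambda f(x_0)\le0\le f(x)$. So $\chi$ is a global subgradient at $x_0$. ■

Condition (3) is automatic if only linear functionals are allowed in the suprema. It also holds if $\dim X<\infty$ and $f$ agrees near each point with a finite convex function defined on an open ball. Indeed, such functions have locally bounded values and subgradients, and $A$ is compact.

One can restrict the set instead of the function. A point $x_0\in A$ is *strongly exposed* if there is $\psi\in X^*$ such that $\sup_{A\setminus U}\psi<\psi(x_0)$ for every neighbourhood $U$ of $x_0$. The next proof is the usual penalty argument of $\Phi$-convex duality (compare [1], [3]).

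**PROPOSITION 5.** *Let $A$ be bounded and let $f:A\to R$ be bounded below. If $f$ has a local subgradient at a strongly exposed point $x_0$, then it has a global one there.*

**Proof.** Let $\phi$ satisfy (1) on a neighbourhood $U$ of $x_0$. The function $h=f-\phi$ is bounded below, and $h\ge h(x_0)$ on $U$. The function $\psi-\psi(x_0)$ is non-positive on $A$ and at most some $-\delta<0$ on $A\setminus U$. For $t=(h(x_0)-\inf h)/\delta$ we therefore have $h-h(x_0)\ge t(\psi-\psi(x_0))$ on $A$. So $\phi+t\psi$ is a global subgradient. ■

Recall that $X$ has the *Kadec–Klee property* if weak and norm convergence of sequences coincide on its unit sphere.

**PROPOSITION 6.** *Let $S$ be the unit sphere of a strictly convex Banach space $X$.*

(a) *If $S$ has the bounded linear globalization property, then $X$ has the Kadec–Klee property. For reflexive $X$ the converse holds.*

(b) *If $\dim X=\infty$, then $S$ lacks the linear globalization property.*

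**Proof.** For $x\in S$ choose $\psi_x\in X^*$ with $\|\psi_x\|=\psi_x(x)=1$. By strict convexity, $\psi_x<1$ at all other points of the closed unit ball.

Let $(y_n)$ be a sequence of distinct points of $S$ with no norm convergent subsequence, and let $a_n>0$. Put $f(y_n)=-a_n$, and $f=0$ elsewhere on $S$. Then $f$ is admissible. Indeed, it vanishes near every point other than the $y_n$. On a neighbourhood $U$ of $y_n$ containing no other $y_m$, it is the maximum of the constant $-a_n$ and the affine functions

$$a_n\,\frac{\psi_x-1}{1-\psi_x(y_n)},\qquad x\in U\setminus\{y_n\}.$$

For (b), take such a sequence, which exists by Riesz's lemma, and put $a_n=n$. Then $f$ is unbounded below on the bounded set $S$, so it has no global subgradient.

If the Kadec–Klee property fails, we can choose such a sequence converging weakly to some $x_0\in S\setminus\{y_n:n\ge1\}$. Put $a_n=1$. A global subgradient $\phi$ at $x_0$ would give $-1\ge\phi(y_n-x_0)\to0$. This proves the first part of (a).

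For the converse it suffices, by Proposition 5, to show that $\psi_x$ strongly exposes $x$. This is classical [4], and we recall the argument. If $x_n\in S$ and $\psi_x(x_n)\to1$, then by reflexivity every subsequence has a weakly convergent subsequence. Its limit $w$ satisfies $\|w\|\le1=\psi_x(w)$, so $w=x$. Hence $x_n\to x$ weakly, and therefore in norm. ■

It is asked in [7] whether the word "bounded" can be removed from the globalization property in its Proposition 2. By Proposition 6, the answer is negative even for a set that does have the bounded property, namely the unit sphere of $\ell^2$.

We do not know a geometric description of all bounded open convex sets whose boundaries have the bounded linear globalization property. Related questions on extending convex functions from non-convex domains are treated in [2], [5] and [8].
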